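\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\Ag}{\mathsf{A}}
\newcommand{\cs}{\mathbf{c}}
\newcommand{\ds}{\mathbf{d}}
\newcommand{\es}{\mathbf{e}}
\newcommand{\Lck}{\mathcal{L}^{ck}}
\newcommand{\Lk}[1]{\mathcal{L}_{#1}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\met}{\mathsf{met}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\ev}{\mathsf{ev}}

\title{Four Levels of Knowledge in a Logic of Asynchronous Gossips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an epistemic gossip protocol agents spread their secrets through pairwise
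calls and use their knowledge to decide whom to call. Apt and Wojtczak asked
what happens in the underlying logic when modalities are nested, whether common
knowledge is a finite iteration of knowledge, and what two agents can commonly
know.

We answer these questions for their semantics, in which any two of $n\geq 3$
agents can call each other, there is no clock, and both callers see just the
union of their secrets. Our main result is that the hierarchy of knowledge
collapses at level four: for each $n$, every formula with arbitrarily nested
knowledge and common knowledge is equivalent to one with only individual
knowledge, nested at most four deep. Four is optimal for every $n\geq 4$. We
also determine exactly which sets of call sequences are definable and which
formulas two agents commonly know. For every $n\geq 3$ common knowledge of two
agents equals sevenfold iterated knowledge, and seven is optimal. In contrast,
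with a global clock and at least six agents the hierarchy is infinite.
\end{abstract}

\section{Introduction}

Since the work of Lewis \cite{Lew69} the knowledge of a group has been analyzed
as a hierarchy: what the agents know, what they know about each other's
knowledge, and so on, with common knowledge as the limit. Halpern and Moses
\cite{HM90} showed that in distributed systems these levels can all differ and
that the differences matter for coordination. A systematic account is given in
\cite{FHMV95}.

This article determines how much of the hierarchy exists when agents gossip.
Each agent starts with one secret, and in a call two agents exchange all the
secrets they hold. Protocols in which the calls are guarded by epistemic
formulas were proposed in \cite{ADGH14} and \cite{AGH16}. We use the two-way
semantics of \cite{AGH16}, in the form adopted in \cite{AW17}. There are
$n\geq3$ agents, any two of them can call each other, an agent notices only its
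own calls, and it sees only the set of secrets it holds after each of them.

For formulas without nested modalities, decidability and complexity results
were obtained in \cite{AW16,AKW17,AW18}, using the removal of redundant calls.
Van Ditmarsch, van der Hoek and Kuijer \cite{DHK20} proved decidability and
completeness for nested individual knowledge, for many types of calls. Herzig
and Maffre \cite{HM17} showed how to reach shared knowledge of any order when
the messages may contain epistemic statements. When only secrets are exchanged,
van Ditmarsch and Gattinger \cite{DG24} proved that one particular higher-order
goal is unsatisfiable, namely that everyone knows that everyone knows that
everyone holds all secrets.

Our starting point is the paper of Apt and Wojtczak \cite{AW17}, which added
common knowledge to the logic. They showed that three or more agents commonly
know only formulas that are always true. They also showed that for two agents
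who have not called each other, common knowledge of a negation-free formula is
fourfold iterated knowledge. They asked whether four, or any finite number, of
iterations suffices in general, which formulas two agents commonly know, and
whether nested modalities can be handled. See also Problems 3 and 4 of
\cite{AW19}.

Behind these questions lies a more basic one: what can higher-order knowledge
express about gossiping at all? We show that it can express almost everything,
and that four levels are enough. Call a call a repetition if the same two agents
called earlier with the same outcome. We prove the following.
\begin{itemize}
\item Two call sequences satisfy the same formulas iff they differ only by
repetitions and by swaps of adjacent calls between disjoint pairs. Every
property invariant under these changes is definable by individual knowledge
nested at most four deep. So every formula, with or without common knowledge,
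is equivalent to one of depth four (Theorem \ref{thm:four}). That formula
depends on the set of agents and may be long, but its depth does not grow with
$n$. For each $n\geq4$ depth three is insufficient (Theorem \ref{thm:three}).
\item Two agents commonly know exactly the consequences of the outcomes of
their mutual calls, together with one further bit in one exceptional case.
Their common knowledge is sevenfold iterated knowledge, for all formulas and
all call sequences, and for no $n\geq 3$ do six iterations suffice
(Section \ref{sec:two}). For larger groups eleven iterations suffice
(Theorem \ref{thm:large}).
\end{itemize}

The collapse does not follow from the fact that there are finitely many
distributions of secrets. In Appendix \ref{app:clock} we show that with a
global clock and $n\geq 6$ every level of nesting adds expressive power.

The proof of the main result reconstructs a call sequence level by level.
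Formulas of depth one reveal the last call of each pair of agents, those of
depth three reveal all calls with their outcomes, and those of depth four
reveal their order.

\section{Syntax}

Fix a set $\Ag$ of $n\geq3$ \bfe{agents}. We name each \bfe{secret} after its
owner, so sets of secrets are subsets of $\Ag$. A \bfe{call} is an unordered
pair of distinct agents, written $ab$ or $ba$. The language $\Lck$ is given by
\[
\phi ::= F_a s \mid \neg\phi \mid \phi\wedge\phi \mid C_G\phi ,
\]
where $a,s\in\Ag$ and $\emptyset\neq G\subseteq\Ag$. The formula $F_a s$ says
that $a$ holds the secret $s$, and $C_G\phi$ that $\phi$ is common knowledge
in $G$. We write $K_a$ for $C_{\{a\}}$, $C_{ab}$ for $C_{\{a,b\}}$, and $K_t$
for $K_{a_1}\dots K_{a_k}$ when $t=a_1\dots a_k$.

The sublanguage $\Lk{k}$ consists of the formulas of \bfe{depth} at most $k$
built with individual knowledge: all their modalities are of the form $K_a$,
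and these are nested at most $k$ deep.

\section{Semantics}

A \bfe{call sequence} is a finite sequence of calls. The empty one is
$\epsilon$ and a dot denotes concatenation. Initially each agent holds only its
own secret. After a call both participants hold the union of the sets they held
before it. This union is the \bfe{result} of that occurrence of the call. If
some occurrence of $xy$ in $\cs$ has result $S$, we say that the \bfe{event}
$(xy,S)$ occurs in $\cs$.

The \bfe{view} $\cs_a$ of agent $a$ lists the calls of $a$ in $\cs$ in order,
a call $ax$ with result $S$ being recorded as the \bfe{entry} $(x,S)$. We call
$x$ the \bfe{partner} in this entry. Put $\cs\sim_a\ds$ iff $\cs_a=\ds_a$. Our
views carry the same information as those of \cite{AW16,AW17}, where equality
of views is shown to coincide with the inductively defined relation of
\cite{AGH16}. Let $\sim_G$ be the transitive closure of
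$\bigcup_{a\in G}\sim_a$.

\begin{definition}
We put $\cs\models F_a s$ iff $a$ holds $s$ after $\cs$, and
$\cs\models C_G\phi$ iff $\ds\models\phi$ for all $\ds$ with $\cs\sim_G\ds$. The
connectives have their usual meaning. A formula \bfe{defines} the set of call
sequences that satisfy it. It is \bfe{true} if all call sequences satisfy it.
Two formulas are \bfe{equivalent} if they define the same set.
\end{definition}

For a word $t=a_1\dots a_k$ we write $\cs\sim_t\ds$ if there is a path
$\cs\sim_{a_1}\dots\sim_{a_k}\ds$. This is the relation that interprets $K_t$.
Merging equal adjacent letters of $t$ does not change it, and inserting letters
can only enlarge it.

A call sequence is \bfe{confined} to $S\subseteq\Ag$ if only members of $S$
take part in it. After such a sequence the members of $S$ hold subsets of $S$
and the other agents hold only their own secrets. We use the following facts
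throughout.

\begin{note}\label{not:basic}
\mbox{}
\begin{enumerate}[(i)]
\item The successive results of the calls of an agent increase weakly.
\item Rearranging $\cs$ while keeping the order of each agent's calls changes
no result and no view.
\item Let $\cs|S$ consist of the calls of $\cs$ whose results are included in
$S$. Then $\cs|S$ is confined to $S$ and its calls have the same results as in
$\cs$.
\end{enumerate}
\end{note}
\begin{proof}
Item (i) is clear. The result of a call is determined by the results of the
preceding calls of its two participants. This gives (ii). It also gives (iii),
because by (i) $\cs|S$ retains an initial part of each agent's calls, and a
result contains both participants.
\end{proof}

Fix a linear order on the subsets of $\Ag$ that extends inclusion. By (i) and
(ii) we can stably sort any call sequence by results without changing any view.
In a \bfe{sorted} sequence the calls with result $S$ are consecutive and form
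the \bfe{layer} $S$. An agent who takes part in this layer holds a subset of
$S$ throughout the layer, and holds exactly $S$ from its first call in the
layer to the end of the layer.

\section{Views and their realizations}

Let $u$ be a view of $a$, that is, $u=\cs_a$ for some $\cs$. Each such $\cs$ is
a \bfe{realization} of $u$. The distinct results $S_1\subset\dots\subset S_m$
in $u$ are its \bfe{stages}, and we put $S_0=\{a\}$. Then $u=u_1\dots u_m$,
where the \bfe{block} $u_k$ consists of the entries with result $S_k$. The
members of $S_k\setminus S_{k-1}$ are \bfe{new} at $S_k$. The partner $p_k$ in
the first entry of $u_k$ is the \bfe{informer} of $S_k$.

\bfe{Round} $k$ of $u$ consists of the \bfe{gathering calls} $zp_k$, one for
each $z\neq p_k$ that is new at $S_k$, in any order, followed by the calls of
$a$ listed in $u_k$. The concatenation of rounds $1,\dots,m$ is a
\bfe{standard realization} of $u$. The case $k=0$ of the next lemma justifies
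the name.

\begin{example}
The view $(b,\{a,b,x\}),(x,\{a,b,x\}),(b,\{a,b,x,y\})$ of $a$ has two stages,
both with informer $b$. Its rounds are $xb.ab.ax$ and $yb.ab$.
\end{example}

A \bfe{preparation} of $S_k$ is a call sequence $\es$ confined to $S_k$ such
that $\es_a=u_1\dots u_{k-1}$ and after which $p_k$ holds all secrets that are
new at $S_k$. If we append to it the calls of $a$ listed in $u_k$, each of them
has result $S_k$.

\begin{lemma}[Completion]\label{lem:completion}
Let $\es$ be confined to $S_k$, with $\es_a=u_1\dots u_k$. Then $\es$ followed
by rounds $k+1,\dots,m$ realizes $u$ and is confined to $S_m$. Each appended
call involves $a$ or an agent outside $S_k$. A member of $S_k\setminus\{a\}$
takes part in round $j>k$ only if it is a partner in $u_j$.
\end{lemma}
\begin{proof}
By induction on $j>k$, the part that ends with the gathering calls of round $j$
is a preparation of $S_j$. The last two claims hold because no member of $S_k$
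is new at a later stage.
\end{proof}

We call this realization the \bfe{completion} of $\es$. To complete a
preparation of $S_k$ we first append the calls of $a$ listed in $u_k$. We shall
need two modifications of the standard realizations.

\begin{lemma}\label{lem:pass}
If $b$ is new at $S_k$ and $k\geq2$, then $u$ has a realization, confined to
$S_m$, in which the result of the first call of $b$ contains $a$.
\end{lemma}
\begin{proof}
In a standard realization insert the call $bp_{k-1}$ in front of round $k$. It
is the first call of $b$, its result is $S_{k-1}\cup\{b\}$, and after the
gathering calls we still have a preparation of $S_k$.
\end{proof}

\begin{lemma}\label{lem:probe}
Let $b\in S_k\setminus\{a\}$ and $f\in S_m\setminus S_k$. Suppose that
$f\in S_j$ whenever $j>k$ and $b$ is a partner in $u_j$. Let $Q$ be the set
held by $b$ after round $k$ of some standard realization. Then $u$ has a
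realization with exactly one call $bf$, whose result is $Q\cup\{f\}$.
\end{lemma}
\begin{proof}
Let $f$ be new at $S_j$. Insert $bf$ after round $k$, and if $b=p_j$ omit the
gathering call $fb$ from round $j$. Neither $b$ nor $f$ takes part in rounds
$k+1,\dots,j-1$, so these are unaffected. Both belong to $S_j$, so the part
that ends with the gathering calls of round $j$ is still a preparation of
$S_j$. The rest is its completion, and no other call is $bf$.
\end{proof}

\section{Levels of knowledge}

\subsection{General considerations}

An occurrence of a call is a \bfe{repetition} if its event has occurred
earlier in the sequence. Both participants then already hold its result, so
deleting it changes no other result. Let $\red(\cs)$ be $\cs$ without its
repetitions, and let $\red(u)$ be the view $u$ without the entries that equal
an earlier entry. Then $\red(\cs)_a=\red(\cs_a)$. Sequences and views fixed by
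$\red$ are \bfe{reduced}. The calls of one pair have at most $n-1$ different
results, so a reduced sequence has fewer than $n^3$ calls.

\begin{definition}
We put $\cs\approx\ds$ iff $\red(\cs_a)=\red(\ds_a)$ for all agents $a$.
\end{definition}

Equivalently, $\red(\ds)$ arises from $\red(\cs)$ by swaps of adjacent disjoint
calls. Indeed, such swaps preserve the views. Conversely, if two sequences give
each agent the same list of partners, then the first call of one can be swapped
to the front of the other, and we can continue by induction.

The following result extends the Stuttering Theorem of \cite{AW16,AW17}, which
concerns a call that is repeated immediately.

\begin{theorem}[Invariance]\label{thm:inv}
If $\cs\approx\ds$, then $\cs$ and $\ds$ satisfy the same formulas of $\Lck$.
\end{theorem}
\begin{proof}
They satisfy the same atomic formulas. We show that $\approx$ is a
bisimulation: if $\cs\approx\ds$ and $\cs\sim_a\cs'$, then $\ds\sim_a\ds'$ for
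some $\ds'\approx\cs'$. The claim then follows by induction on the formula,
since paths can be matched step by step.

Sort $\red(\cs')$. This gives a realization of $\red(\ds_a)$. Restore the
repeated entries of $\ds_a$ from left to right. A repeated entry $(x,S)$
directly follows an entry with result $S$, and we insert $ax$ directly after
the call that corresponds to that entry. By then both $a$ and $x$ have made a
call in the layer $S$, so both hold $S$ and the inserted call is a repetition.
The outcome is the required $\ds'$.
\end{proof}

Write $\cs\simeq_k\ds$ if $\cs$ and $\ds$ satisfy the same formulas of
$\Lk{k}$. For views $u,v$ of $a$ and $k\geq1$ write $u\simeq_k v$ if each
formula $K_a\phi$ with $\phi\in\Lk{k-1}$ has the same truth value at the
realizations of $u$ as at those of $v$.

\begin{note}\label{not:types}
\mbox{}
\begin{enumerate}[(i)]
\item The relation $\simeq_k$ on call sequences has finitely many classes, each
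defined by a formula of $\Lk{k}$.
\item For $k\geq1$, $\cs\simeq_k\ds$ iff $\cs_a\simeq_k\ds_a$ for all $a$.
\item $u\simeq_{k+1}v$ iff each realization of either view is
$\simeq_k$-equivalent to a realization of the other.
\item $u\simeq_k\red(u)$ for all $k\geq 1$.
\end{enumerate}
\end{note}
\begin{proof}
There are finitely many atomic formulas, so by induction $\Lk{k}$ is finite up
to equivalence. This gives (i). For (ii) note that $F_as$ is equivalent to
$K_aF_as$. For (iii) consider the formulas $K_a\neg\delta$, where $\delta$
defines a class of $\simeq_k$. Item (iv) follows from Theorem \ref{thm:inv}.
\end{proof}

Our aim is the converse of Theorem \ref{thm:inv}, with $\Lk{4}$ in place of
$\Lck$.

\subsection{Recovering the calls}

An agent can know what another agent holds without having called it. For
instance $ab.bx.ab\models K_aF_xa$. Such `lucky' knowledge is studied in
\cite{DG24}. We first show that it is never mutual.

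\begin{lemma}[Last Call]\label{lem:last}
Let $x\neq y$. The call $xy$ occurs in $\cs$ iff
$\cs\models K_xF_yx\wedge K_yF_xy$. In that case the result of its last
occurrence is $\{s\mid \cs\models K_xF_ys\}$.
\end{lemma}
\begin{proof}
Suppose that the last call $xy$ has result $S$. Then each of $x,y$ knows that
the other holds all of $S$. Complete $\cs|S$ to a realization of $\cs_x$. By
Lemma \ref{lem:completion} agent $y$ makes no further call, so it ends with
exactly $S$.

Suppose now that $xy$ does not occur and $\cs\models K_xF_yx$. We claim that
\begin{enumerate}[(a)]
\item $y$ is the only new agent at some stage of $\cs_x$, and
\item $x$ and some other agent are both new at the first stage of $\cs_y$.
\end{enumerate}
If also $\cs\models K_yF_xy$, then (a) with $x$ and $y$ exchanged contradicts
(b). So the claim completes the proof.

Agent $y$ belongs to some stage of $\cs_x$, as otherwise it makes no call in a
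standard realization. Let $y$ be new at $S=S_k$, let $P=S_{k-1}$, and let
$p\neq y$ be the informer of $S$. Suppose that $z\neq y$ is also new at $S$.
Then $(\cs|P).yz$ followed by the gathering calls other than $yp$ is a
preparation of $S$. In its completion $y$ ends with $\{y,z\}$, which does not
contain $x$. This contradiction proves (a), so $S=P\cup\{y\}$.

The secret $y$ reaches $x$ in $\cs|S$. Hence the first call of $y$ in $\cs$ is
$yz$ for some $z\in P\setminus\{x\}$. Its result is not included in $P$, so it
comes after all calls of $z$ that belong to $\cs|P$. Now $(\cs|P).yz.zp$, with
the last call omitted if $z=p$, is a preparation of $S$. Agent $y$ holds $x$
after its completion, so $z$ holds $x$ after $\cs|P$. Thus the first result of
$y$ in $\cs$ contains both $x$ and $z$, which is (b).
\end{proof}

For $x\neq y$ and nonempty $T\subseteq\Ag$ define the following formulas of
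$\Lk{1}$:
\begin{align*}
\met(x,y,s) &:= K_xF_yx\wedge K_yF_xy\wedge K_xF_ys,\\
\last(xy,T) &:= \bigwedge_{s\in T}\met(x,y,s)\wedge
               \bigwedge_{s\notin T}\neg\met(x,y,s).
\end{align*}
The first holds iff some call $xy$ has $s$ in its result. The second holds iff
$xy$ occurs and its last occurrence has result $T$.

We detect the earlier calls by what they exclude. For $a\neq b$ and
$S\supseteq\{a,b\}$ let $\psi$ be the conjunction of
\begin{itemize}
\item $\met(a,b,s)$ for all $s\in S$, and
\item $\neg\last(xz,T)$ for all $x\in\{a,b\}$, $z\neq x$ and all $T$
incomparable with $S$ under inclusion.
\end{itemize}
Put $\ev(ab,S):=K_aK_b\psi$. This is a formula of $\Lk{3}$.

\begin{theorem}[Events]\label{thm:events}
The event $(ab,S)$ occurs in $\cs$ iff $\cs\models\ev(ab,S)$.
\end{theorem}
\begin{proof}
The occurrence of the event is preserved by $\sim_a$ and $\sim_b$, and it
implies $\psi$ by Note \ref{not:basic}(i).

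Suppose that the event does not occur. We find $\ds$ with $\cs\sim_{ab}\ds$ at
which $\psi$ fails. We may assume that $\cs\models\psi$, so the result of some
call $ab$ properly includes $S$. Let $R$ be the first result of a call $ab$
that is not included in $S$, and choose $f\in R\setminus S$.

\emph{Case 1. Some call $ab$ has a result included in $S$.}
Let $Q$ be the last such result. It is a proper subset of $S$, and all later
results of $ab$ contain $f$. In a standard realization of $\cs_a$ agent $b$
holds $Q$ after the round of the stage $Q$. By Lemma \ref{lem:probe} some
realization of $\cs_a$ satisfies $\last(bf,Q\cup\{f\})$. The set $Q\cup\{f\}$
is incomparable with $S$, so $\psi$ fails there.

\emph{Case 2. The result of every call $ab$ contains $f$.}
If the first stage of $\cs_a$ contains $b$, put $\es=\cs$ and $(x,y)=(a,b)$.
Otherwise use Lemma \ref{lem:pass} to get $\es\sim_a\cs$ such that the first
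stage of $\es_b$ contains $a$, and put $(x,y)=(b,a)$. In both cases the first
stage $S_1$ of $\es_x$ contains $y$, every call $xy$ in $\es$ has $f$ in its
result, and it suffices to falsify $\psi$ at a realization of $\es_x$. Let $p$
be the informer of $S_1$.

If $f\in S_1$, prepare $S_1$ by the call $yf$ followed by the gathering calls
other than $yf$. The completion satisfies $\last(yf,\{y,f\})$. If
$f\notin S_1$, then $y$ is not a partner in the first block. Take $yp$ as the
first gathering call, so that $y$ holds $\{y,p\}$ after round 1. By Lemma
\ref{lem:probe} some realization satisfies $\last(yf,\{y,p,f\})$. Both
$\{y,f\}$ and $\{y,p,f\}$ contain $f$ and omit $x$, so they are incomparable
with $S$.
\end{proof}

\subsection{Recovering the order of calls}

The entries of a reduced view determine it up to the order within each block.
We begin with the first entry of a block.

\begin{lemma}[Informer]\label{lem:informer}
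Let $u\simeq_2v$ be views of $a$ with a common stage $S$, and let $r$ be new at
$S$ in both. Suppose that $|S|\geq4$, or that in both views $r$ is the only new
agent at $S$. Then $S$ has the same informer in $u$ and $v$.
\end{lemma}
\begin{proof}
Suppose that the informer is $p$ in $u$ and $q\neq p$ in $v$. By symmetry we
may assume $q\neq r$. Let
\[
\chi:=\bigvee_{z\in S\setminus\{a,q\}}\met(q,z,r).
\]
In a realization of $v$ agent $a$ learns $r$ from $q$ in a call with result
$S$. So $q$ learned $r$ in an earlier call, whose result is included in $S$ and
whose other participant is not $a$. Hence all realizations of $v$ satisfy
$\chi$.

We now realize $u$ so that $\chi$ fails, which contradicts $u\simeq_2v$. Let
$S=S_k$ in $u$ and $P=S_{k-1}$. Start with rounds $1,\dots,k-1$. They are
confined to $P$, so no result contains $r$. Continue as follows.
\begin{itemize}
\item If $q\in P$, make the gathering calls. Agent $q$ takes no part in them.
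\item If $q\notin P$ and $r\neq p$, make the gathering calls starting with
$qp$. The result of $qp$ is included in $P\cup\{q,p\}$.
\item If $q\notin P$ and $r=p$, then two agents are new at $S$, so $|S|\geq4$.
Choose $h\in S\setminus\{a,p,q\}$. Make the call $qh$ and then the calls $zp$
for all $z\in S\setminus\{a,p,q\}$. The result of $qh$ is included in
$P\cup\{q,h\}$.
\end{itemize}
In each case we get a preparation of $S$ in which $q$ does not learn $r$. Its
completion adds only calls that involve $a$ or an agent outside $S$, so it
falsifies $\chi$.
\end{proof}

For the remaining entries we use the following construction. Let $u,v$ be
reduced views of $a$ with the same entries, and let $S$ be a stage whose blocks
in $u$ and $v$ differ but have the same informer $p$. Then there are
$x,y\neq p$ such that $(x,S)$ precedes $(y,S)$ in $u$ and follows it in $v$. In
particular $|S|\geq4$. Take a standard realization of $u$ and insert the call
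$xy$ directly after the call $ax$ with result $S$. By Lemma
\ref{lem:completion} this is again a realization of $u$. We call it a
\bfe{triangle realization}. The events
\begin{equation}\label{eq:triangle}
(ax,S),\quad (xy,S),\quad (ay,S)
\end{equation}
occur in it once each and in this order. Any other call of $z\in\{x,y\}$ with
result $S$ must be the gathering call $zp$, which is the very first call of
$z$. Hence for $z\in\{x,y\}$
\begin{equation}\label{eq:dichotomy}
\text{the first call of $z$ with result $S$ is in \eqref{eq:triangle}, or $S$
is the first stage of the view of $z$.}
\end{equation}

\begin{lemma}[First Block]\label{lem:first}
Let $u\simeq_3v$ be reduced views of $a$ with the same entries, whose first
stage $S$ has at least four elements. Then their first blocks are equal.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:informer} the informers of $S$ agree. Suppose that the blocks
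differ. Take $x,y$ and a triangle realization $\cs$ of $u$ as above, and a
realization $\ds\simeq_2\cs$ of $v$.

In $\cs$ the gathering calls of round 1 precede all calls of $a$. This has two
consequences. First, in the view $\cs_y$ agent $a$ is new at $S$ and the
informer of $S$ is $x$. Second, $\met(z,q,a)$ fails at $\cs$, and hence at
$\ds$, for all $z\in\{x,y\}$ and $q\in S\setminus\{a,x,y\}$.

Consider the first call of $\ds$ that involves $x$ or $y$ and has $a$ in its
result. Neither of them holds $a$ before it, so it is $zq$ with $z\in\{x,y\}$
and $q\notin\{x,y\}$. It is not later than the call $az$ with result $S$, so
its result is included in $S$. Thus $q\in S$, and by the second consequence
$q=a$. As $S$ is the first stage of $v$, the result is $S$. As $(y,S)$ precedes
$(x,S)$ in $v$, we have $z=y$.

So in $\ds_y$ agent $a$ is new at $S$ and is the informer of $S$. Since
$\cs_y\simeq_2\ds_y$, this contradicts Lemma \ref{lem:informer}.
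\end{proof}

We can now prove the main result.

\begin{theorem}[Four Levels]\label{thm:four}
Let $n\geq3$.
\begin{enumerate}[(i)]
\item For views $u,v$ of the same agent, $u\simeq_4v$ iff $\red(u)=\red(v)$.
\item $\cs\approx\ds$ iff $\cs\simeq_4\ds$ iff $\cs$ and $\ds$ satisfy the same
formulas of $\Lck$.
\item A set of call sequences is definable in $\Lck$ iff it is closed under
$\approx$ iff it is definable in $\Lk{4}$. In particular, every formula of
$\Lck$ is equivalent to a formula of $\Lk{4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Items (ii) and (iii) follow from (i), Theorem \ref{thm:inv} and Note
\ref{not:types}. By Note \ref{not:types}(iv), for (i) it suffices to show that
reduced views $u\simeq_4v$ of an agent $a$ are equal. By Theorem
\ref{thm:events} they have the same entries, and hence the same stages. Suppose
that the blocks of a stage $S$ differ.

\emph{Case 1. The informers of $S$ differ.}
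By Lemma \ref{lem:informer}, $S$ has three elements, two of which are new. So
$S=\{a,x,y\}$ is the first stage, the first block of $u$ is $(x,S),(y,S)$, and
that of $v$ is $(y,S),(x,S)$. Complete $xy.ax.xy.ay$ to a realization $\cs$ of
$u$, and take a realization $\ds\simeq_3\cs$ of $v$. By Theorem
\ref{thm:events} the same events occur in $\cs$ and $\ds$. So both $\cs_y$ and
$\ds_y$ have the stages $\{x,y\}$ and $S$, and $a$ is the only new agent at
$S$. In $\cs_y$ the informer of $S$ is $x$. In $\ds_y$ it is $a$, because the
first call of $a$ in $\ds$ is $ay$. This contradicts Lemma \ref{lem:informer}.

\emph{Case 2. The informers of $S$ agree.}
Take $x,y$ and a triangle realization $\cs$ of $u$, and a realization
$\ds\simeq_3\cs$ of $v$. Again the same events occur in $\cs$ and $\ds$. Let
$z\in\{x,y\}$. The views $\red(\cs_z)$ and $\red(\ds_z)$ have the same entries
and are $\simeq_3$-equivalent, and $|S|\geq4$. By Lemma \ref{lem:informer}
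their blocks of $S$ start with the same entry. By Lemma \ref{lem:first} these
blocks are equal if $S$ is their first stage. So in both cases of
\eqref{eq:dichotomy} the two events of \eqref{eq:triangle} that involve $z$
first occur in the same order in $\ds$ as in $\cs$.

Consequently in $\ds$ the first occurrence of $(ax,S)$ precedes that of
$(xy,S)$, which precedes that of $(ay,S)$. But $(y,S)$ precedes $(x,S)$ in
$\ds_a=v$, a contradiction.
\end{proof}

\subsection{Three levels do not suffice}

\begin{lemma}\label{lem:low}
Let $u,v$ be reduced views of $a$ with the same entries. Then $u\simeq_1v$. If
moreover each stage has the same informer in both, then $u\simeq_2v$.
\end{lemma}
\begin{proof}
Let $\cs$ be a sorted realization of $u$. Consider a stage $S$, with informer
$p$ in $u$ and $q$ in $v$. Directly in front of the call $ap$ of the layer $S$
insert the call $pq$, omitted if $p=q$, and then the calls of $a$ listed in the
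block of $S$ in $v$.

All agents in the inserted calls take part in the layer, so they hold subsets
of $S$, and the sets of $a$ and $p$ have union $S$. Hence the inserted calls of
$a$ have result $S$, the original calls of the layer keep this result, and at
the end of the layer everybody holds the same set as in $\cs$. The original
calls of $a$ in the layer are now repetitions, and we delete them.

Doing this for each stage we get a realization $\ds\simeq_0\cs$ of $v$. By
symmetry and Note \ref{not:types}(iii), $u\simeq_1v$. If the informers agree,
no call $pq$ is inserted, so the same events occur in $\cs$ and $\ds$. The
first claim, applied to every agent, then gives $\cs\simeq_1\ds$. Hence
$u\simeq_2v$.
\end{proof}

\begin{theorem}\label{thm:three}
For each $n\geq4$ some formula of $\Lk{4}$ is equivalent to no formula of
$\Lk{3}$.
\end{theorem}
\begin{proof}
Let $P=\{a,b,x\}$ and $S=\{a,b,x,y\}$ for distinct $a,b,x,y$, and let
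\[
\cs=ab.ax.ab.by.ab.ax.ay,\qquad \ds=ab.ax.ab.by.ab.ay.ax .
\]
In both sequences the results are $\{a,b\},P,P,S,S,S,S$. The views $\cs_a$ and
$\ds_a$ are reduced and different, so $\cs\not\simeq_4\ds$ by Theorem
\ref{thm:four}. All other agents have equal views. So it remains to show that
$\cs_a\simeq_3\ds_a$.

Let $\es$ be a sorted realization of one of these two views. When the layer $S$
starts, each of $a,b,x$ holds exactly $P$. So the first call of the layer
involves $y$. It is not $ay$, because the first call of $a$ in the layer is
$ab$. Hence after this call $ab$ both $a$ and $y$ hold $S$. We can therefore
move $ay$ to any place in the layer after $ab$ without changing a result or an
informer in anybody's view. Moving it directly after $ab$, or to the end of the
layer, gives a realization $\es'$ of the other view. By Lemma \ref{lem:low},
applied to every agent, $\es\simeq_2\es'$. Note \ref{not:types}(iii) concludes
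the proof.
\end{proof}

\section{Common knowledge}

Theorem \ref{thm:four} replaces $C_G\phi$ by a formula that need not resemble
$\phi$. We now show that the operator $C_G$ itself is a short iteration of
knowledge operators.

\subsection{The case of two agents}\label{sec:two}

Fix distinct agents $a$ and $b$. Let $R_1\subseteq\dots\subseteq R_m$ be the
results of all calls $ab$ in $\cs$, in order. Suppose that $R_1$ has exactly
three elements, say $R_1=\{a,b,g\}$. Then $\cs|R_1$ begins with $ag$ or $bg$,
so one of the events $(ag,\{a,g\})$ and $(bg,\{b,g\})$ occurs. By Note
\ref{not:basic}(i) only one does. Each of $a$ and $b$ can therefore tell which.

\begin{definition}
The \bfe{record} of $\cs$ for $a$ and $b$ is the list $R_1,\dots,R_m$. If
$m\geq1$ and $R_1=\{a,b,g\}$ has three elements, the record also states whether
the event $(ag,\{a,g\})$ occurs.
\end{definition}

\begin{theorem}[Two Agents]\label{thm:two}
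Let $n\geq3$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\cs\sim_{\{a,b\}}\ds$,
\item $\cs$ and $\ds$ have the same record,
\item $\cs\sim_{abababa}\ds$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (iii) implies (i). The record is determined by the view of $a$ and also
by the view of $b$, so (i) implies (ii).

Assume (ii) and put $R_{m+1}=\Ag$. Stably sort the calls of $\cs$ by the least
$i$ such that their result is included in $R_i$. By Note \ref{not:basic} no
view changes, and we obtain
\[
\cs_0.ab.\cs_1.ab.\ \dots\ .ab.\cs_m ,
\]
where the \bfe{piece} $\cs_i$ has no call $ab$ and is confined to $R_{i+1}$. Do
the same with $\ds$.

When a piece with index $i\geq1$ starts, $a$ and $b$ hold $R_i$ and each secret
outside $R_i$ is held only by its owner. So the entries that $a$ and $b$ see
during the piece, and the result of the next call $ab$, depend only on this
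piece and on $R_i$. Say that a sequence is \bfe{admissible} as piece $i\geq0$
if it has no call $ab$, is confined to $R_{i+1}$ and, when $i<m$, makes the
next call $ab$ have result $R_{i+1}$. The pieces can then be replaced by
admissible ones independently of each other. So it suffices to join each
$\cs_i$ to $\ds_i$ by a path of admissible pieces labelled by a subsequence of
$abababa$. Here $\sim_a$ and $\sim_b$ compare the entries seen during the
piece.

Let $U=R_{i+1}$. If $|U|=2$, both pieces are empty. Otherwise fix
$h\in U\setminus\{a,b\}$ and let $\gamma$ consist of the calls $zh$ for all
$z\in U\setminus\{a,b,h\}$. After $\gamma$ agent $h$ holds every secret that a
member of $U\setminus\{a,b\}$ held before it.

\emph{Case 1. $i\geq1$.}
For a piece $\es$ let $\es'$ consist of the calls of $a$ in $\es$, each call
$ax$ being preceded by the calls $zx$ for all secrets $z\neq x$ that $a$ learns
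in it. As in Lemma \ref{lem:completion}, $a$ sees the same in $\es'$ as in
$\es$. Since $b\in R_i$, agent $b$ takes no part in $\es'$. So in
$\es'.\gamma.bh$ it sees only the entry $(h,U)$, and this piece is admissible.
Hence
\[
\cs_i\ \sim_a\ \cs_i'.\gamma.bh\ \sim_b\ \ds_i'.\gamma.bh\ \sim_a\ \ds_i .
\]

\emph{Case 2. $i=0$ and $U=\{a,b,g\}$.}
The pieces are words in $ag$ and $bg$, and all nonempty ones are admissible. If
$\es$ begins with $ag$ and has $l$ calls $bg$, then
$\es\sim_b ag.(bg)^l\sim_a ag$. Symmetrically, a piece that begins with $bg$ is
joined to $bg$ by a path labelled $ab$. So two pieces with the same first call
are joined by a path labelled $bab$ or $aba$. If $m\geq1$, then $\cs_0$ and
$\ds_0$ do have the same first call, since the records are equal. If $m=0$,
then $\epsilon$ is admissible too, and $ag\sim_b\epsilon\sim_a bg$. This joins
any two pieces by a path labelled by a subsequence of $bababa$ or $ababab$.

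\emph{Case 3. $i=0$ and $|U|\geq4$.}
Call a view of $a$ and a view of $b$ \bfe{compatible} if some admissible piece
realizes both. For $g\in U\setminus\{a,b\}$ consider the following views
$\alpha_j$ of $a$ and $\beta_j$ of $b$:
\[
\alpha_g=(g,\{a,g\}),(h,U),\qquad \alpha_*=(h,U),\qquad
\beta_g=(g,\{b,g\}),(h,U),\qquad \beta_*=(h,U).
\]
The pieces $ag.bg'.\gamma.ah.bh$ for $g\neq g'$, $ag.\gamma.bh.ah$ and
$bg.\gamma.ah.bh$ show that $\alpha_j$ and $\beta_{j'}$ are compatible whenever
$j\neq j'$. There are at least three indices, so any two views $\alpha_j$ are
compatible with a common $\beta_{j'}$.

We claim that for the view $u$ of $a$ in any admissible piece some view $w$ of
$b$ is compatible both with $u$ and with some $\alpha_j$.
\begin{enumerate}[(a)]
\item Suppose that the first stage of $u$ contains $b$. Its informer $g$ is not
$b$. Take a standard realization that begins with $bg$ and append $\gamma.bh$.
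This shows that $u$ is compatible with $\beta_g$, and we take $w=\beta_g$.
\item Suppose that $u$ is nonempty and its first stage does not contain $b$.
Take the realization given by Lemma \ref{lem:pass}, or a standard one if $b$ is
in no stage, and append $\gamma.bh$. This piece is admissible. The first stage
of the view $w$ of $b$ in it contains $a$. By (a), with $a$ and $b$ exchanged,
$w$ is compatible with some $\alpha_g$.
\item If $u$ is empty, take $w=(h,U\setminus\{a\})$. The pieces $\gamma.bh$ and
$\gamma.bh.ah$ show that $w$ is compatible with $u$ and with $\alpha_*$.
\end{enumerate}
So the views $u$ and $u'$ of $a$ in $\cs_0$ and $\ds_0$ are joined by a chain
$u,w,\alpha_j,\beta_{j'},\alpha_{j''},w',u'$ in which neighbours are
compatible. The six pieces that witness this form, with $\cs_0$ and $\ds_0$ at
the ends, a path labelled $abababa$.
\end{proof}

Let $\rho_{\cs}\in\Lk{3}$ be the conjunction that contains, for each
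$S\supseteq\{a,b\}$, whichever of $\ev(ab,S)$ and its negation holds at $\cs$.
If $R_1=\{a,b,g\}$ has three elements, it also contains whichever of
$\ev(ag,\{a,g\})$ and its negation holds at $\cs$.

\begin{corollary}\label{cor:ck}
For all call sequences $\cs$ and all $\phi\in\Lck$,
\[
\cs\models C_{ab}\phi \quad\text{iff}\quad \cs\models K_{abababa}\phi
\quad\text{iff}\quad \rho_{\cs}\to\phi\text{ is true}.
\]
\end{corollary}
\begin{proof}
By Theorem \ref{thm:events}, $\ds\models\rho_{\cs}$ iff the records of $\ds$
and $\cs$ agree up to the multiplicities of the results. These can be adjusted
by inserting or deleting repetitions of $ab$. Now apply Theorems \ref{thm:inv}
and \ref{thm:two}.
\end{proof}

\begin{example}\label{exa:bit}
The additional bit in the record matters. We have $ag\sim_{\{a,b\}}bg$, and a
subsequent call $ab$ has the same result after both sequences. Still,
$ag.ab\models C_{ab}F_ga$ while $bg.ab\models\neg F_ga$. So a call $ab$ can
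create common knowledge that does not follow from its result. This contradicts
the inductive description of the epistemic pair-views in Section 6.2 of
\cite{AW17}. The decidability results derived there from it remain valid, by
Section \ref{sec:dec} below.
\end{example}

\begin{theorem}\label{thm:six}
For each $n\geq3$ and each $t\in\{a,b\}^*$ of length at most six there is
$\phi\in\Lk{4}$ such that $K_t\phi$ and $C_{ab}\phi$ are not equivalent.
\end{theorem}
\begin{proof}
The relation $\sim_t$ is included in $\sim_{ababab}$ or in $\sim_{bababa}$. By
symmetry assume the former. Take a third agent $g$, and let $T=\{a,b,g\}$,
$\cs=ag.bg.ag$ and $\ds=bg.ag.bg$.

We claim that if $\es\approx\cs$ and $\es\sim_a\es_1\sim_b\es_2\sim_a\es_3$,
then the event $(ag,\{a,g\})$ occurs in $\es_3$. In $\es_1$ agent $a$ calls
only $g$, with results $\{a,g\}$ and $T$. The secret $b$ reaches $a$ in
$\es_1|T$, so the first call of $b$ belongs to $\es_1|T$ and is $bg$. Its
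result is comparable with $\{a,g\}$, so it is $T$. Hence in $\es_2$, too, the
first call of $b$ is $bg$ with result $T$. This call cannot be the first one of
$\es_2|T$, so $\es_2|T$ begins with $ag$. Thus $(ag,\{a,g\})$ occurs in $\es_2$
and hence in $\es_3$.

Symmetrically, if $\es\approx\ds$ and $\es\sim_{bab}\es_3$, then $(bg,\{b,g\})$
occurs in $\es_3$. The two events exclude each other, so there is no
$\ds'\approx\ds$ with $\cs\sim_{ababab}\ds'$. Let $\delta\in\Lk{4}$ define the
$\approx$-class of $\ds$. Then $\cs\models K_t\neg\delta$. But $\cs$ and $\ds$
both have the empty record, so $\cs\not\models C_{ab}\neg\delta$.
\end{proof}

\subsection{Larger groups}

It is shown in \cite{AW17} that for $|G|\geq3$ the relation $\sim_G$ connects
all call sequences. We add that a path of fixed length always suffices.

\begin{theorem}\label{thm:large}
Let $a,b,g$ be distinct members of $G$ and let $t=abgabgbagba$. Then
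$\cs\sim_t\ds$ for all $\cs$ and $\ds$. Hence $C_G\phi$ and $K_t\phi$ are
equivalent for all $\phi\in\Lck$.
\end{theorem}
\begin{proof}
It suffices to show $\cs\sim_{abgabg}\epsilon$ for all $\cs$. A \emph{star} is
a sequence $hz_1.\ \dots\ .hz_l$ with distinct $z_1,\dots,z_l$. An agent
$x\notin\{h,z_l\}$ cannot distinguish it from the sequence without its last
call, which $z_l$ cannot distinguish from $\epsilon$.

Let $\es$ be a standard realization of $\cs_a$, and $\es'$ a standard
realization of $\es_b$. In $\es$ there is at most one call $bg$, a gathering
call, and it is the first call of $b$ or of $g$.

If it is the first call of $b$, then $g$ is a partner only in the first entry
of $\es_b$. So the calls of $g$ in $\es'$ form an initial segment that is a
star with $h=g$ and $z_l=b$. Taking $x=a$ we get $\cs\sim_{abgab}\epsilon$.

Otherwise either $g$ is not a partner in $\es_b$, or it is a partner once, as
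the informer of a stage at which only $g$ is new. In both cases $g$ makes at
most one call in $\es'$. If it makes none, then $\es'\sim_g\epsilon$. If it
makes one, then a standard realization of $\es'_g$ is a star with $z_l=g$.
Taking $x\in\{a,b\}\setminus\{h\}$ we get $\cs\sim_{abgxg}\epsilon$.
\end{proof}

Corollary \ref{cor:ck} and Theorem \ref{thm:large} solve Problem 3 of
\cite{AW19} with words that depend neither on the formula nor on the number of
agents.

\section{Decidability issues}\label{sec:dec}

We note some consequences. In this section the list of agents is part of the
input.

\begin{corollary}\label{cor:dec}
Whether two call sequences satisfy the same formulas of $\Lck$ is decidable in
polynomial time. Semantics and truth are decidable for $\Lck$. For fixed $k$,
deciding $\cs\models\phi$ for formulas with the operators $C_G$ nested at most
$k$ deep is in $\Delta^{\mathrm P}_{k+1}$.
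\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{thm:four}(ii). By Theorems
\ref{thm:inv}, \ref{thm:two} and \ref{thm:large}, $\cs\models C_G\phi$ iff
$\phi$ holds at every reduced $\ds$ that passes the following test. For
$G=\{a\}$ we require $\ds_a=\red(\cs_a)$, for $|G|=2$ that $\ds$ has the record
of $\red(\cs)$, and for $|G|\geq3$ nothing. Reduced sequences have fewer than
$n^3$ calls and the test takes polynomial time, so each modality costs one
polynomially bounded universal quantifier. Finally, $\phi$ is true iff
$\epsilon\models C_{\Ag}\phi$.
\end{proof}

A \bfe{guard} of $a$ is a Boolean combination of formulas $F_as$ and $C_G\phi$
with $a\in G$. A \bfe{protocol} is a finite set of rules $\phi\to ab$, where
$\phi$ is a guard of $a$. It generates $\epsilon$, and it generates $\cs.ab$
whenever it generates $\cs$ and $\cs\models\phi$ for one of its rules
$\phi\to ab$. It \bfe{terminates} if this cannot go on forever. It is
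\bfe{partially correct} if all agents hold all secrets after each generated
sequence at which no guard of its rules holds.

\begin{corollary}
The conditions expressible by the guards of $a$ are exactly the properties of
$\red(\cs_a)$, and each is expressed by a guard in $\Lk{4}$. Termination and
partial correctness of protocols are decidable.
\end{corollary}
\begin{proof}
The value of a guard of $a$ depends only on $\cs_a$, hence by Theorem
\ref{thm:inv} only on $\red(\cs_a)$. There are finitely many reduced views, and
by Theorem \ref{thm:four}(i) any two are separated by a formula $K_a\phi$ with
$\phi\in\Lk{3}$. This proves the first claim.

By Theorem \ref{thm:inv} a repetition changes the value of no guard. So a
protocol that generates $\cs$ also generates $\red(\cs)$, and one that can make
a repetition can make it forever. Every infinite computation contains a
repetition. Thus a protocol fails to terminate iff it can extend some generated
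reduced sequence by a repetition. Both properties can therefore be checked on
the finitely many reduced sequences, using Corollary \ref{cor:dec}.
\end{proof}

For example, the protocol Call Me Once lets two agents talk only if they have
not talked before. In \cite{DGR22} it is written using additional atomic
formulas for the past calls. In the present semantics the guard
$\neg K_a\met(a,b,a)$ expresses its condition.

\section{Conclusions}

For asynchronous two-way calls in which the callers see only the union of their
secrets, we determined what knowledge and common knowledge can express. The
atomic formulas describe only who holds which secret at the end. Nevertheless
four levels of knowledge recover the whole history, up to repetitions and the
order of independent calls, and further levels add nothing. Common knowledge of
two agents depends only on their record and is reached after seven iterations.

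Several questions remain. The proofs use that every call is considered possible
and that a caller does not see what its partner held before the call. Does the
hierarchy collapse at a fixed level for the other asynchronous call types of
\cite{AGH18,DHK20}, or when the agents know that the calls are restricted to a
graph? Our translation into $\Lk{4}$ enumerates equivalence classes, and we do
not know how long the resulting formulas have to be. Finally, we have not
determined the shortest word that can be used in Theorem \ref{thm:large}.

\begin{thebibliography}{99}

\bibitem{AGH16}
K.~R. Apt, D.~Grossi and W.~van der Hoek (2016):
\emph{Epistemic Protocols for Distributed Gossiping}.
In: Proceedings of TARK 2015, EPTCS 215, pp.~51--66.

\bibitem{AGH18}
K.~R. Apt, D.~Grossi and W.~van der Hoek (2018):
\emph{When Are Two Gossips the Same? Types of Communication in Epistemic Gossip
Protocols}. arXiv:1807.05283.

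\bibitem{AKW17}
K.~R. Apt, E.~Kopczy\'nski and D.~Wojtczak (2017):
\emph{On the Computational Complexity of Gossip Protocols}.
In: Proceedings of IJCAI 2017.

\bibitem{AW16}
K.~R. Apt and D.~Wojtczak (2016):
\emph{On Decidability of a Logic of Gossips}.
In: Proceedings of JELIA 2016, LNCS 10021, pp.~18--33.

\bibitem{AW17}
K.~R. Apt and D.~Wojtczak (2017):
\emph{Common Knowledge in a Logic of Gossips}.
In: Proceedings of TARK 2017. arXiv:1707.08734.

\bibitem{AW18}
K.~R. Apt and D.~Wojtczak (2018):
\emph{Verification of Distributed Epistemic Gossip Protocols}.
Journal of Artificial Intelligence Research 62, pp.~101--132.

\bibitem{AW19}
K.~R. Apt and D.~Wojtczak (2019):
\emph{Open Problems in a Logic of Gossips}.
In: Proceedings of TARK 2019, EPTCS 297, pp.~1--18.

\bibitem{ADGH14}
M.~Attamah, H.~van Ditmarsch, D.~Grossi and W.~van der Hoek (2014):
\emph{Knowledge and Gossip}. In: Proceedings of ECAI 2014, pp.~21--26.

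\bibitem{DG24}
H.~van Ditmarsch and M.~Gattinger (2024):
\emph{You Can Only Be Lucky Once: Optimal Gossip for Epistemic Goals}.
Mathematical Structures in Computer Science 34, pp.~661--688.

\bibitem{DGR22}
H.~van Ditmarsch, M.~Gattinger and R.~Ramezanian (2022):
\emph{Everyone Knows that Everyone Knows: Gossip Protocols for Super Experts}.
arXiv:2011.13203.

\bibitem{DHK20}
H.~van Ditmarsch, W.~van der Hoek and L.~B. Kuijer (2020):
\emph{The Logic of Gossiping}. Artificial Intelligence 286, 103306.

\bibitem{FHMV95}
R.~Fagin, J.~Y. Halpern, Y.~Moses and M.~Y. Vardi (1995):
\emph{Reasoning about Knowledge}. MIT Press.

\bibitem{HM90}
J.~Y. Halpern and Y.~Moses (1990):
\emph{Knowledge and Common Knowledge in a Distributed Environment}.
Journal of the ACM 37(3), pp.~549--587.

\bibitem{HM17}
A.~Herzig and F.~Maffre (2017):
\emph{How to Share Knowledge by Gossiping}.
AI Communications 30(1), pp.~1--17.

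\bibitem{Lew69}
D.~K. Lewis (1969): \emph{Convention: A Philosophical Study}.
Harvard University Press.

\end{thebibliography}

\appendix

\section{Example: gossiping with a clock}\label{app:clock}

In the \bfe{synchronous semantics} agent $a$ cannot distinguish $\cs$ from
$\ds$ iff they have the same length, $\cs_a=\ds_a$, and the calls of $a$ occupy
the same positions in both. In this appendix $K_a$ is interpreted by this
relation.

\begin{theorem}
In the synchronous semantics with $n\geq6$, for every $k$ some formula of
$\Lk{k+1}$ is equivalent to no formula of $\Lk{k}$.
\end{theorem}
\begin{proof}
Take distinct agents $h,r,z_0,z_1,z_2,z_3$, with indices counted modulo 4. Let
$\theta_i$ be the conjunction of $\neg K_yF_xr$ over all $x\in\{z_i,z_{i+1}\}$
and $y\notin\{z_i,z_{i+1}\}$ with $(x,y)\neq(z_{i+1},z_{i+2})$. Define
\[
\sigma_{i,0}:=F_{z_{i+1}}r,\qquad
\sigma_{i,j+1}:=F_{z_{i+1}}r\wedge\theta_i\wedge
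\neg K_{z_{i+2}}\neg\sigma_{i+1,j}.
\]

We first show by induction on $j$ that if $\sigma_{i,j}$ holds, then $z_{i+1}$
learns $r$ at a position greater than $j$. This is clear for $j=0$. Suppose
that $\sigma_{i,j+1}$ holds. The first call in which some $x\in\{z_i,z_{i+1}\}$
learns $r$ is with an agent $y$ outside this pair, and then $K_yF_xr$ holds. By
$\theta_i$ this call is $z_{i+1}z_{i+2}$. So $z_{i+2}$ learns $r$ strictly
before $z_{i+1}$ does. It does so at the same position in all sequences that it
considers possible, and one of these satisfies $\sigma_{i+1,j}$. So that
position is greater than $j$, as required.

Next we show that each $\sigma_{i,j}$ is satisfiable. For $m\geq1$ and
$l\geq0$ let
\[
\es(i,m,l)=hz_0.hz_1.hz_2.hz_3.(hr)^m.\,hz_{i+3}.\,z_{i+3}z_{i+2}.\,
z_{i+2}z_{i+1}.\,z_{i+1}z_i.\,(hr)^l .
\]
All calls after the fourth have the same result, which contains $r$. Replacing
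the call $z_{i+2}z_{i+1}$ by $z_{i+1}z_i$ deprives $z_i$ and $z_{i+1}$ of $r$,
and no agent outside $\{z_i,z_{i+1},z_{i+2}\}$ notices it. Replacing instead
$z_{i+1}z_i$ by $hr$ deprives $z_i$ of $r$, and $z_{i+2}$ does not notice it.
So $\es(i,m,l)$ satisfies $F_{z_{i+1}}r\wedge\theta_i$. Moreover, $z_{i+2}$
cannot distinguish $\es(i,m+1,l)$ from $\es(i+1,m,l+1)$, since in both its last
two calls are with $z_{i+3}$ and $z_{i+1}$, at positions $m+7$ and $m+8$. By
induction on $j$, $\es(i,j+1,l)$ satisfies $\sigma_{i,j}$ for all $i$ and $l$.

So $\sigma_{0,j}$ is satisfiable, but only by sequences longer than $j$. Hence
infinitely many of these formulas are pairwise inequivalent. If every formula
of $\Lk{k+1}$ were equivalent to one of $\Lk{k}$, then by induction on depth so
would be every $\sigma_{0,j}$. This is impossible, because $\Lk{k}$ is finite
up to equivalence.
\end{proof}

\end{document}
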